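\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\de}{\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mult}{mult}

\title{Weak Recovery of Every Signal:\\ A Staircase Law for Complex Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A signal $x\in\C^d$ is observed through $n$ intensities $y_i=|\langle x,a_i\rangle|^2$, with Gaussian vectors $a_i$ and $n/d\to\delta$. Mondelli and Montanari proved that a \emph{typical} signal can be estimated with positive correlation once $\delta>1$. We ask what correlation can be guaranteed for \emph{every} signal, after the vectors $a_i$ have been drawn. The answer is an infinite staircase. The optimal squared correlation tends to $0$ for $\delta\le 2$. For $\delta>2$, away from the jumps, it tends to $1/K$ with $K=\lceil 2/(\delta-2)\rceil$. The law holds without noise and under vanishing adversarial noise. The integer $K$ is also the largest number of signals that share their intensities.

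The main step is to show that $K$ asymptotically orthonormal signals with exactly the same intensities exist for all $\delta<2K/(K-1)$, the whole range allowed by counting parameters. We use a second moment argument in which the overlap is a $K\times K$ matrix. We control all overlaps at once through an anisotropic monotonicity inequality for Brownian motion on the minimal cone $|z_1|=\dots=|z_K|$. The matching estimator combines stable list recovery with Ball's complex plank theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the estimation of a signal $x\in\C^d$ from the \emph{phase retrieval} measurements
\begin{equation}\label{eq:model}
y_i=|\langle x,a_i\rangle|^2+w_i,\qquad i\in\{1,\dots,n\}.
\end{equation}
The vectors $a_i$ are known, independent and complex Gaussian, and $w_i$ is noise. The dimensions grow with $n/d\to\delta$.

One can ask for exact recovery up to a global phase, or only for \emph{weak recovery}, meaning an estimate whose correlation with $x$ stays bounded away from zero. One can also ask for success on a typical signal, or on all signals with the same sensing vectors. This gives four problems, with the following thresholds for $\delta$:
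\begin{center}
\begin{tabular}{l|cc}
 & typical signal & every signal\\ \hline
exact recovery & $2$ \ \cite{BCE06,HRWX21,Xu26} & $4$ \ \cite{BCE06,CEHV15,HMW13}\\
weak recovery & $1$ \ \cite{MM19} & this paper
\end{tabular}
\end{center}
Mondelli and Montanari \cite{MM19} found the weak recovery threshold $\delta=1$ and compared it with the injectivity threshold $\delta=4$. These two numbers sit at opposite corners of the table. We consider the remaining corner, which we call \emph{uniform weak recovery}. It is the relevant problem when a device is built once and must then work on all inputs, including those that depend on the device.

Let $A\in\C^{n\times d}$ have rows $a_i^*$. In the noiseless case, the quantity of interest is
\begin{equation}\label{eq:rho0}
\rho_0(A)=\sup_{\hat x}\,\inf_{x\neq0}\,\frac{|\langle\hat x(y),x\rangle|^2}{\norm{\hat x(y)}_2^2\norm{x}_2^2},
\end{equation}
where the estimator $\hat x$ may depend on $A$. We prove two complementary statements about the thresholds
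\begin{equation}\label{eq:deltaK}
\delta_K=\frac{2K}{K-1},\qquad\text{that is,}\qquad \delta_1=\infty,\quad\delta_2=4,\quad\delta_3=3,\quad\delta_4=\tfrac83,\quad\dots
\end{equation}
\begin{enumerate}
\item An \emph{information-theoretic lower bound}: for $\delta<\delta_K$, some $K$ asymptotically orthonormal signals produce identical measurements.
\item An \emph{upper bound via list recovery}: for $\delta>\delta_{K+1}$, the measurements stably confine every signal to a list of $K$ candidates.
\end{enumerate}
Together they determine the limit of \eqref{eq:rho0} at every $\delta$ other than the points $\delta_K$.

\begin{theorem*}
Let $A$ have i.i.d.\ standard complex Gaussian entries and let $n/d\to\delta\in(0,\infty)$.
\begin{itemize}
\item If $\delta\le2$, then $\rho_0(A)\to0$ in probability.
\item If $\delta_{K+1}<\delta<\delta_K$ for an integer $K\ge1$, then $\rho_0(A)\to1/K$ in probability. Moreover, with probability tending to one, the largest number of signals that are distinct up to global phase and have the same intensities is exactly $K$.
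\end{itemize}
The limits of the correlation are the same under adversarial noise whose level tends to zero after $n\to\infty$.
\end{theorem*}

Thus the threshold for uniform weak recovery is $\delta=2$, and the injectivity threshold is the first of infinitely many jumps that accumulate there. Between two jumps, additional measurements do not improve the limiting guarantee: the optimal squared correlation is $1/2$ both at $\delta=3.01$ and at $\delta=3.99$. For $1<\delta\le2$, the spectral method of \cite{MM19} weakly recovers a typical signal, while every estimator fails on some signal.

The values $\delta_K$ can be guessed. A family of $K$ signals has $2Kd$ real parameters, and equality of their intensities imposes $(K-1)n$ real equations. This count leads to the upper bound, once linearly dependent families are dealt with. It does not prove the lower bound. An underdetermined system of real quadratic equations need not have nontrivial solutions, and we need solutions that are nearly orthogonal.

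Our approach is to view the lower bound as a random constraint satisfaction problem. The columns of $X\in\C^{d\times K}$ have the same intensities precisely when each row of $AX$ lies in
\begin{equation}\label{eq:cone}
\cC_K=\{z\in\C^K:\ |z_1|=\dots=|z_K|\}.
\end{equation}
In a second moment calculation, the overlap between two candidate solutions is a general complex $K\times K$ matrix. To reach $\delta_K$, we need a large deviation bound with the optimal exponent for all such matrices, including ill-conditioned ones. Two properties of $\cC_K$ provide it. First, $\cC_K$ is the cone over the Clifford torus, and hence is minimal, so Brownian motion on it is a martingale. Second, its tangent spaces are isotropic on average. We combine these facts to bound the mass of a natural measure on candidate solutions in an ellipsoid by a power of the volume of the ellipsoid, whatever its center and shape (Lemma~\ref{lem:ellipsoid}).

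Section~\ref{sec:main} specifies the noise model and states the results. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} proves the upper bound. The corollaries and one auxiliary lemma are proved in the appendices.

\subsection{Related Work}

Weak recovery of a typical signal from Gaussian measurements was solved in \cite{MM19}, building on the spectral analysis of Lu and Li \cite{LL20}. Bayes-optimal errors are studied in \cite{BKMMZ19,MLKZ20}. In these works the signal is independent of $A$.

The closest statistical result is due to Dudeja, Ma and Maleki \cite{DMM20}. They use a conditional second moment method to show that, for Haar matrices with orthonormal columns and positive noise, even a typical signal cannot be weakly recovered when $\delta<2$. Through the polar decomposition of a Gaussian matrix, this rules out uniform weak recovery in our model for $\delta<2$ and positive noise. It says nothing about $\delta>2$, where almost every signal is uniquely determined and the ambiguous signals form a null set.

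For exact recovery, $2d$ generic measurements determine almost every signal \cite{BCE06,HRWX21}, and Xu \cite{Xu26} recently proved that fewer never do. Generic families of $4d-4$ measurements determine every signal \cite{CEHV15}; see \cite{Li26} for $4d-5$ Gaussian measurements. Heinosaari, Mazzarella and Wolf \cite{HMW13} showed by topological methods that $4d-O(\log d)$ measurements are needed to separate unit vectors up to phase. Diagonalizing $xx^*-x'x'^*$ turns two ambiguous unit vectors into two orthonormal ones, so the case $K=2$ of our lower bound follows from \cite{HMW13}. This gives $\rho_0\le1/2$ for $\delta<4$. We know of no sharper earlier bound in the range $2<\delta<4$, nor of an earlier positive guarantee there.

Topology also produces $K$-fold points of continuous maps for certain prime powers $K$ and certain dimensions, as in the work of Karasev \cite{Kar10} and of Blagojevi\'c and Karasev \cite{BK16}. Those points are close to one another, so they do not limit the correlation. Our result covers all $K$ and gives nearly orthogonal points, but only for random measurements.

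Gordon's theorem \cite{Gor88} gives a condition for a random subspace to miss a set, and the condition is sharp for convex cones \cite{ALMT14}. The set that we need to hit is not convex. Our ellipsoid bound is modeled on the heat kernel comparison for minimal submanifolds of Cheng, Li and Yau \cite{CLY84} and on Huisken's monotonicity formula \cite{Hui90}, both of which concern isotropic kernels. To pass from small to high probability, we add one constraint at a time, as is done for the perceptron in \cite{Tal99,NS23}. In that step we use hypercontractivity to show that a random subspace samples a set well, an idea of Klartag and Regev \cite{KR11}.

\section{Main Results}\label{sec:main}

\subsection{Notation and System Model}

We write $\ii$ for the imaginary unit, $M^*$ for the conjugate transpose of $M$, and $\preceq$ for the positive semidefinite order. For a vector $v$, both $|v|$ and $|v|^2$ are taken entrywise. An event holds \emph{with high probability} if its probability tends to one. The letter $C$ denotes a constant that does not depend on $n$ or $d$ and may change between lines. For nonzero $x,x'\in\C^d$, set
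\[
d_{\rm ph}(x,x')=\min_{\theta\in\R}\norm{\frac{x}{\norm{x}_2}-e^{\ii\theta}\frac{x'}{\norm{x'}_2}}_2 .
\]

Throughout, $A\in\C^{n\times d}$ has i.i.d.\ ${\sf CN}(0,1)$ entries and $n/d\to\delta\in(0,\infty)$. When $\delta\ge2$, the standard bounds on extreme singular values show that, with high probability,
\begin{equation}\label{eq:sv}
\tfrac14\sqrt n\,\norm{x}_2\le\norm{Ax}_2\le2\sqrt n\,\norm{x}_2\qquad\text{for all }x\in\C^d .
\end{equation}
The data are $y=|Ax|^2+w$. We call $(x,w)$ \emph{$\sigma$-admissible} if $x\ne0$ and $\norm{w}_1\le\sigma n\norm{x}_2^2$. Thus $\sigma$ measures the noise relative to the total intensity. Define
\[
\rho_\sigma(A)=\sup_{\hat x}\ \inf_{(x,w)\ \sigma\text{-admissible}}\ \frac{|\langle\hat x(|Ax|^2+w),x\rangle|^2}{\norm{x}_2^2},
\]
where $\hat x$ ranges over all maps from $\R^n$ to the unit sphere of $\C^d$. Finally, let $\mult(A)$ be the supremum over $y$ of the number of solutions of $|Ax|^2=y$, counted up to global phase.

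\subsection{Information-Theoretic Lower Bound}

Below $\delta_K$, there are $K$ signals that are nearly as far apart as possible and that the measurements do not distinguish. The proof is in Section~\ref{sec:lower}.

\begin{theorem}[Nearly Orthonormal Signals with Equal Intensities]\label{th:lower}
Fix an integer $K\ge2$ and let $\delta<\delta_K$. With high probability, there is a matrix $X=[x_1,\dots,x_K]\in\C^{d\times K}$ such that
\[
|Ax_1|=\dots=|Ax_K|\qquad\text{and}\qquad\norm{X^*X-I_K}_F\le d^{-1/4}.
\]
\end{theorem}

\begin{corollary}[Limit on the Correlation]\label{cor:lower}
Let $K\ge1$, $\delta<\delta_K$ and $\epsilon>0$. With high probability, $\mult(A)\ge K$ and $\rho_\sigma(A)\le1/K+\epsilon$ for all $\sigma\ge0$. In particular, if $\delta\le2$, then $\rho_0(A)\to0$ in probability.
\end{corollary}

The proof, in Appendix~\ref{app:cor}, also applies to the expected squared correlation of randomized estimators.

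\subsection{Upper Bound via List Recovery}

Above $\delta_{K+1}$, no $K+1$ well separated signals have even approximately equal intensities. The proof is in Section~\ref{sec:upper}.

\begin{theorem}[Stable List Recovery]\label{th:upper}
Fix an integer $K\ge1$ and let $\delta>\delta_{K+1}$.
\begin{enumerate}
\item[(1)] For all large $n$, almost surely $\mult(A)\le K$.
\item[(2)] For each $\epsilon>0$ there is $\eta=\eta(K,\delta,\epsilon)>0$ such that the following holds with high probability. Whenever nonzero vectors $x_1,\dots,x_{K+1}$ satisfy
\begin{equation}\label{eq:close}
\max_{j,k}\big\||Ax_j|-|Ax_k|\big\|_2\le\eta\sqrt n\,\max_j\norm{x_j}_2,
\end{equation}
there are $j\neq k$ with $d_{\rm ph}(x_j,x_k)<\epsilon$.
\end{enumerate}
\end{theorem}

An estimator can therefore form a list of at most $K$ candidates and return a vector that is correlated with all of them. This gives the next result, also proved in Appendix~\ref{app:cor}.

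\begin{corollary}[Achievable Correlation]\label{cor:upper}
Let $K\ge1$, $\delta>\delta_{K+1}$ and $\epsilon>0$. There is $\sigma_0=\sigma_0(K,\delta,\epsilon)>0$ such that, with high probability, $\rho_\sigma(A)\ge1/K-\epsilon$ for all $\sigma\in[0,\sigma_0]$.
\end{corollary}

The theorem in the introduction follows from the two corollaries and part (1) of Theorem~\ref{th:upper}.

\begin{remark}[Known Norm]
Normalizing the vectors in Theorem~\ref{th:lower} changes their intensities by $o(n)$ in $\ell_1$. Hence, for each fixed $\sigma>0$, the bound on $\rho_\sigma$ in Corollary~\ref{cor:lower} remains valid when the signal is known to lie on a sphere, as in \cite{MM19}.
\end{remark}

\begin{remark}[Other Ensembles]
Suppose that $\delta>1$, that the law of $A$ is invariant under left multiplication by unitary matrices, and that \eqref{eq:sv} holds with high probability for some pair of positive constants. Then both theorems remain true, with ``almost surely'' replaced by ``with high probability''. Indeed, the proof of Theorem~\ref{th:lower} uses only these properties. For Theorem~\ref{th:upper}, couple $A$ with a Gaussian matrix $A'$ that has the same range. Then $A=A'T$ with $T$ and $T^{-1}$ bounded, and $T$ changes $d_{\rm ph}$ by a bounded factor. In particular, Haar and Gaussian matrices have the same staircase, although their thresholds for typical signals are $2$ and $1$.
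\end{remark}

\begin{remark}[Scope]
Our estimator searches exhaustively, and we make no claim of computational efficiency. At $\delta=\delta_{K+1}$, our results only confine $\rho_0$ asymptotically to $[1/(K+1),1/K]$. We do not know whether specially designed sensing vectors can beat the staircase for $\delta<3$.
\end{remark}

\section{Proof of Theorem \ref{th:lower}: Information-Theoretic Lower Bound}\label{sec:lower}

The cone $\cC_K$ has real dimension $K+1$ inside $\C^K\cong\R^{2K}$. We denote the ratio of these dimensions by
\begin{equation}\label{eq:alpha}
\alpha=\frac{K+1}{2K},\qquad\text{so that}\qquad\delta<\delta_K\iff1-\frac1\delta<\alpha .
\end{equation}
We look for a $K\times n$ matrix $Z$, with columns in $\cC_K$ and nearly orthogonal rows, such that the range of $Z^*$ is contained in the range of $A$. Section~\ref{sec:bm} constructs a measure on such matrices and bounds its overlaps. Section~\ref{sec:second} applies the second moment method. We take $n$ large throughout.

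\subsection{Brownian Motion on the Cone}\label{sec:bm}

Let $\beta_0,\dots,\beta_K$ be independent standard real Brownian motions. Let $\theta_1(0),\dots,\theta_K(0)$ be independent uniform angles, independent of the $\beta_j$. For $t\in[0,1]$, define
\[
\de R=\frac{\de\beta_0}{\sqrt K}+\frac{\de t}{2R},\quad R(0)=n^{-1/2},\qquad
\de\theta_j=\frac{\de\beta_j}{R},\qquad u=(e^{\ii\theta_1},\dots,e^{\ii\theta_K}),\qquad z=Ru .
\]
The process $\sqrt K R$ is a Bessel process of dimension $K+1\ge3$, so it never vanishes. Clearly $z(t)\in\cC_K$. In It\^o's formula for $z$, the drift of $R$ cancels the second order term in $\theta_j$, and we obtain
\begin{equation}\label{eq:sde}
\de z=\frac{u}{\sqrt K}\,\de\beta_0+\sum_{j=1}^K\ii u_je_j\,\de\beta_j ,
\end{equation}
where $e_1,\dots,e_K$ is the standard basis. The $K+1$ vectors $u/\sqrt K$ and $\ii u_je_j$ are orthonormal in $\R^{2K}$.

Take $n$ independent copies $(z^{(i)},u^{(i)})$ and set
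\[
Z_t=[z^{(1)}(t),\dots,z^{(n)}(t)]\in\C^{K\times n},\qquad Z=Z_1,\qquad
\Delta_t=\frac1n\sum_{i=1}^nu^{(i)}(t)u^{(i)}(t)^*-I_K .
\]
Note that $\norm{Z_0}_F=\sqrt K$. We first isolate an event on which the phases are close to isotropic.

\begin{lemma}[Typical Paths]\label{lem:good}
There is $C_1=C_1(K)$ such that the event
\[
\cG=\left\{\norm{ZZ^*-2\alpha nI_K}_F+n\norm{\Delta_1}_F+n\int_0^1\frac{\norm{\Delta_t-\Delta_1}_F}{1-t}\,\de t\le C_1\sqrt n\right\}
\]
has probability at least $1/2$.
\end{lemma}

\begin{proof}
The initial angles are uniform and independent of everything else. Hence $\E\{u(t)u(t)^*\}=I_K$ for all $t$, and
\[
\E\{z(1)z(1)^*\}=\E\{R(1)^2\}I_K=(2\alpha+1/n)I_K .
\]
Also $\E\{R(1)^4\}\le C$. By independence of the copies, the first two terms in the definition of $\cG$ have expectation at most $C\sqrt n$.

A noncentral chi-square variable stochastically dominates the central one, so $\E\{R(s)^{-2}\}\le K/((K-1)s)\le2/s$. For $j\ne k$, the It\^o isometry gives
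\[
\E\big\{|u_j(t)\bar u_k(t)-u_j(1)\bar u_k(1)|^2\big\}\le2\int_t^1\E\{R(s)^{-2}\}\,\de s\le4\log(1/t).
\]
Thus $\E\norm{\Delta_t-\Delta_1}_F\le2K\sqrt{\log(1/t)/n}$. The function $\sqrt{\log(1/t)}/(1-t)$ is integrable on $(0,1)$, so the third term also has expectation at most $C\sqrt n$. Markov's inequality concludes the proof.
\end{proof}

The next estimate is the central one. Its constants are uniform in the matrix $J$, which may be arbitrarily large and ill-conditioned.

\begin{lemma}[Ellipsoid Bound]\label{lem:ellipsoid}
There is $C=C(K)$ such that, for all Hermitian $J\succ I_K$ and all $\Xi\in\C^{K\times n}$,
\[
\E\left\{\mathbf 1_{\cG}\exp\Big(\tfrac12\norm{Z}_F^2-\tfrac12\tr\big((Z-\Xi)^*J(Z-\Xi)\big)\Big)\right\}
\le e^{C\sqrt n+\sqrt K\norm{\Xi}_F}\,(\det J)^{-(\alpha n-C\sqrt n)} .
\]
\end{lemma}

\begin{proof}
Define $B_t=\big((J-I_K)^{-1}+(1-t)I_K\big)^{-1}$ for $t\in[0,1]$. Diagonalizing $J$ shows that
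\begin{equation}\label{eq:B}
\dot B_t=B_t^2,\quad B_0=I_K-J^{-1},\quad B_1=J-I_K,\quad\tr B_t\le\frac K{1-t},\quad\int_0^1\tr B_t\,\de t=\log\det J .
\end{equation}
Set $W=B_0^{-1}\Xi$ and $\Phi_t=\frac12\tr\big((Z_t-W)^*B_t(Z_t-W)\big)$. The first step derives a supermartingale inequality for $\Phi_t$. The second step evaluates the terms of this inequality.

\paragraph*{First step.}
By \eqref{eq:sde} and It\^o's formula,
\[
\de\Phi_t=\de\mathcal M_t+\tfrac12\norm{B_t(Z_t-W)}_F^2\,\de t
+\frac12\sum_{i=1}^n\Big(\tr B_t+\frac1K\,u^{(i)}(t)^*B_tu^{(i)}(t)\Big)\de t .
\]
Here $\mathcal M$ is a continuous local martingale started at zero, and the second term comes from $\dot B_t=B_t^2$. The coefficients of $\mathcal M$ are the components of the columns of $B_t(Z_t-W)$ along the orthonormal vectors in \eqref{eq:sde}. Therefore
\[
\de\langle\mathcal M\rangle_t\le\norm{B_t(Z_t-W)}_F^2\,\de t .
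\]
Integrating over $[0,1]$ and using \eqref{eq:B}, we find
\[
\Phi_1-\Phi_0\ge\mathcal M_1+\tfrac12\langle\mathcal M\rangle_1+\Lambda,\qquad
\Lambda=\alpha n\log\det J+\frac n{2K}\int_0^1\tr(B_t\Delta_t)\,\de t .
\]
The positive local martingale $\exp(-\mathcal M_t-\frac12\langle\mathcal M\rangle_t)$ has expectation at most one. Consequently,
\begin{equation}\label{eq:super}
\E\{\exp(\Phi_0-\Phi_1+\Lambda)\}\le1 .
\end{equation}

\paragraph*{Second step.}
On $\cG$ we have
\[
\left|\int_0^1\tr(B_t\Delta_t)\,\de t\right|
\stackrel{\rm(a)}\le\norm{\Delta_1}_F\log\det J+K\int_0^1\frac{\norm{\Delta_t-\Delta_1}_F}{1-t}\,\de t
\stackrel{\rm(b)}\le\frac{C_1}{\sqrt n}\,(\log\det J+K).
\]
In (a) we split $\Delta_t=\Delta_1+(\Delta_t-\Delta_1)$ and use $B_t\succ0$ together with \eqref{eq:B}. Step (b) is the definition of $\cG$. Hence, on $\cG$,
\begin{equation}\label{eq:Lambda}
\Lambda\ge(\alpha n-C\sqrt n)\log\det J-C\sqrt n .
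\end{equation}
Next, \eqref{eq:B} gives $B_0W=\Xi$, $B_1W=J\Xi$ and $W^*(B_1-B_0)W=\Xi^*J\Xi$. We expand $\Phi_0$ and $\Phi_1$ and drop the nonnegative term $\frac12\tr(Z_0^*B_0Z_0)$:
\begin{align}
\Phi_0-\Phi_1&\ge-\Re\tr(Z_0^*\Xi)-\tfrac12\tr\big(Z^*(J-I_K)Z\big)+\Re\tr(Z^*J\Xi)-\tfrac12\tr(\Xi^*J\Xi)\nonumber\\
&\ge-\sqrt K\norm{\Xi}_F+\tfrac12\norm{Z}_F^2-\tfrac12\tr\big((Z-\Xi)^*J(Z-\Xi)\big).\label{eq:ends}
\end{align}
Inserting \eqref{eq:Lambda} and \eqref{eq:ends} into \eqref{eq:super} proves the lemma.
\end{proof}

Let $V,V'\subset\C^n$ be $K$-dimensional subspaces, with orthonormal bases $Q,Q'\in\C^{n\times K}$. Let $c_1,\dots,c_K$ be the singular values of the overlap matrix $Q^*Q'$, and define
\[
D(V,V')=\prod_{k=1}^K(1-c_k^2)\in[0,1].
\]
We write $V(Z)$ for the range of $Z^*$. It has dimension $K$ on $\cG$.

\begin{lemma}[Large Deviations of the Overlap]\label{lem:overlap}
There is $C=C(K)$ such that, for every fixed $K$-dimensional subspace $V'$ and every $\ell\ge0$,
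\[
\Prob\big(\cG\cap\{D(V(Z),V')\le e^{-\ell}\}\big)\le\exp\big(C\sqrt n-(\alpha n-C\sqrt n)\,\ell\big).
\]
\end{lemma}

\begin{proof}
Put $Y=ZQ'$, $N=ZZ^*-YY^*$ and $\lambda=2\alpha n+C_1\sqrt n$. Then $D(V(Z),V')=\det N/\det(ZZ^*)$. On the event in the statement,
\[
0\preceq N\preceq ZZ^*\preceq\lambda I_K,\qquad\det(N/\lambda)\le e^{-\ell},\qquad\norm{Y}_F^2\le K\lambda,\qquad\norm{Z}_F^2\ge K\lambda-C\sqrt n .
\]
Let $\nu_1,\dots,\nu_K$ be the eigenvalues of $N$. We can choose finite numbers in the intervals $[1,\lambda/\nu_k]$ whose product is $e^\ell$, where $\lambda/0=\infty$. This gives a Hermitian matrix $J_*$, diagonal in an eigenbasis of $N$, such that
\[
I_K\preceq J_*\preceq e^\ell I_K,\qquad\det J_*=e^\ell,\qquad\tr(J_*N)\le K\lambda .
\]

We now replace $(J_*,Y)$ by a point of a deterministic net. Take a $(1/n)$-net of $\{J:I_K\preceq J\preceq e^\ell I_K\}$ in operator norm, and translate it by $(2/n)I_K$. Take also an $e^{-\ell/2}$-net of $\{\Gamma\in\C^{K\times K}:\norm{\Gamma}_F^2\le K\lambda\}$ in Frobenius norm. Each net can be chosen with at most $(Cne^\ell)^{K^2}$ points. Some pair $(J,\Gamma)$ of net points satisfies
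\[
J_*+\tfrac1nI_K\preceq J\preceq J_*+\tfrac3nI_K,\qquad\norm{Y-\Gamma}_F^2\le e^{-\ell}.
\]
In particular, $J\succ I_K$ and $\det J\ge e^\ell$. For $\Xi=\Gamma Q'^*$, we have $\norm{\Xi}_F\le C\sqrt n$ and
\[
\tr\big((Z-\Xi)^*J(Z-\Xi)\big)=\tr(JN)+\tr\big(J(Y-\Gamma)(Y-\Gamma)^*\big)\le K\lambda+C .
\]
For this pair, the exponential in Lemma~\ref{lem:ellipsoid} is therefore at least $e^{-C\sqrt n}$. We apply Markov's inequality to each pair of net points with $\det J\ge e^\ell$ and sum. The probability in the statement is at most
\[
(Cne^\ell)^{2K^2}\exp\big(C\sqrt n-(\alpha n-C\sqrt n)\ell\big),
\]
and the first factor is absorbed by enlarging $C$.
\end{proof}

\subsection{Second Moment and Conclusion}\label{sec:second}

Let $\cS$ be a compact set of $K$-dimensional subspaces of $\C^n$, and let $h_1,h_2,\dots$ be i.i.d.\ ${\sf CN}(0,I_n)$. Define
\[
p_{\cS}(m)=\Prob\big(\text{some }V\in\cS\text{ is orthogonal to }h_1,\dots,h_m\big).
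\]
We use two facts about this probability. The first is the usual energy form of the second moment method.

\begin{lemma}[Second Moment]\label{lem:energy}
For every probability measure $\mu$ on $\cS$,
\[
p_{\cS}(m)\ge\frac14\left(\iint D(V,V')^{-m}\,\mu(\de V)\,\mu(\de V')\right)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_V$ be the orthogonal projection onto $V$. For $s>0$, set
\[
S=\int\exp\Big(-s\sum_{l=1}^m\norm{\Pi_Vh_l}_2^2\Big)\,\mu(\de V).
\]
Then $\E\{S\}=(1+s)^{-Km}$. The eigenvalues of $\Pi_V+\Pi_{V'}$ are $1\pm c_k$ and zeros, so
\[
\E\big\{e^{-s\,h_1^*(\Pi_V+\Pi_{V'})h_1}\big\}=\prod_{k=1}^K\big((1+s)^2-s^2c_k^2\big)^{-1}\le(1+s)^{-2K}D(V,V')^{-1}.
\]
By the Paley--Zygmund inequality, the probability that $S\ge\E\{S\}/2$ is at least the claimed lower bound. When $S\ge\E\{S\}/2$, we have
\[
\min_{V\in\cS}\sum_{l=1}^m\norm{\Pi_Vh_l}_2^2\le\frac{\log2+Km\log(1+s)}{s}.
\]
Letting $s\to\infty$ shows that the minimum is zero with at least the claimed probability.
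\end{proof}

The second fact is that a slowly decaying probability becomes close to one when a small fraction of the constraints is removed. It is proved in Appendix~\ref{app:amp}.

\begin{lemma}[Amplification]\label{lem:amp}
Fix $\epsilon,C>0$, and let $\cS$, $m$ and $M$ depend on $n$. If $m+\epsilon n\le M\le n$ and $p_{\cS}(M)\ge e^{-C\sqrt n}$, then $p_{\cS}(m)\to1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Appending rows to $A$ only adds constraints, and $\delta_K>2$. We may therefore assume that $2\le\delta<\delta_K$. We first find suitable vectors in the range of $A$, and then show that their preimages are nearly orthonormal.

\paragraph*{First step.}
Let $\cS$ be the compact set of subspaces $V(Z')$, where $Z'\in\C^{K\times n}$ has all its columns in $\cC_K$ and
\begin{equation}\label{eq:gram}
\norm{Z'Z'^*-2\alpha nI_K}_F\le C_1\sqrt n .
\end{equation}
Let $\mu$ be the law of $V(Z)$ conditioned on $\cG$, which is supported on $\cS$. By \eqref{eq:alpha}, we can pick $\epsilon>0$ with $1-1/\delta<\alpha-3\epsilon$. Set $M=\lfloor(\alpha-\epsilon)n\rfloor$. By Lemmas~\ref{lem:good} and~\ref{lem:overlap}, for every $V'$,
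\[
\int D(V,V')^{-M}\mu(\de V)\le1+2M\int_0^\infty e^{M\ell}\,e^{C\sqrt n-(\alpha n-C\sqrt n)\ell}\,\de\ell\le e^{C'\sqrt n}.
\]
Lemma~\ref{lem:energy} gives $p_{\cS}(M)\ge\frac14e^{-C'\sqrt n}$, and Lemma~\ref{lem:amp} then gives $p_{\cS}(n-d)\to1$.

The range of $A$ is a uniformly distributed $d$-dimensional subspace, and so is the orthogonal complement of $h_1,\dots,h_{n-d}$. Thus, with high probability, the range of $A$ contains a member of $\cS$.

\paragraph*{Second step.}
In the polar decomposition $A=UP$, the isometry $U\in\C^{n\times d}$ is uniformly distributed and independent of $P=(A^*A)^{1/2}$. Let $O$ be an independent Haar unitary $d\times d$ matrix. Then $\tilde A=UOP$ has the same law and the same range as $A$, and it suffices to prove the theorem for $\tilde A$.

Fix $U$ and $P$ such that \eqref{eq:sv} holds and the range of $U$ contains $V(Z')$ for some $Z'$ as above. Put
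\[
F=\frac{U^*Z'^*}{\sqrt{2\alpha n}},\qquad\tau=\frac1d\tr P^{-2},\qquad X=\tau^{-1/2}P^{-1}O^*F .
\]
The matrix $\tilde AX$ is a scalar multiple of $Z'^*$. Its rows lie in $\cC_K$, so the columns of $X$ have exactly the same intensities.

By \eqref{eq:gram}, $\norm{F^*F-I_K}_F\le C/\sqrt n$. Furthermore, $X^*X=F^*O(P^{-2}/\tau)O^*F$. The matrix $P^{-2}/\tau$ has trace $d$ and, by \eqref{eq:sv}, bounded operator norm. A bounded quadratic form of a uniform unit vector in $\C^d$ has variance $O(1/d)$. By polarization,
\[
\E_O\big\{\norm{X^*X-F^*F}_F^2\big\}\le C/d .
\]
By Markov's inequality, $\norm{X^*X-I_K}_F\le d^{-1/4}$ with probability at least $1-Cd^{-1/2}$ over $O$. Averaging over $U$ and $P$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:upper}: Stable List Recovery}\label{sec:upper}

We use standard facts on real semialgebraic sets. The dimension does not increase under projection, and it is at most the dimension of the base plus the largest dimension of a fiber \cite{BCR98}. A bounded semialgebraic set of dimension at most $q$ can be covered by $Ct^{-q}$ balls of radius $t$, for all $t\in(0,1]$ \cite{YC04}. The last fact yields a robust form of parameter counting.

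\begin{lemma}[Distance from a Cone of Large Codimension]\label{lem:escape}
Let $\cZ\subset\C^r$ be a closed semialgebraic cone that contains $0$ and has real codimension at least $s$. Assume that $\delta\ge2$ and $s\delta>2r$, and fix a positive definite $r\times r$ matrix $\Sigma$. There is $\kappa>0$ such that, with high probability, every $X\in\C^{d\times r}$ with $X^*X=\Sigma$ satisfies
\[
\sum_{i=1}^n\dist(a_i^*X,\cZ)^2\ge\kappa^2n .
\]
\end{lemma}

\begin{proof}
By the covering bound and scaling, the set $\{z:\norm{z}_2\le L,\ \dist(z,\cZ)\le t\}$ has volume at most $CL^{2r-s}t^s$ for all $L,t>0$. For fixed $X$, the rows $a_i^*X$ are i.i.d.\ with a nondegenerate Gaussian law determined by $\Sigma$. Summing over spherical shells gives $\Prob(\dist(a_i^*X,\cZ)\le t)\le Ct^s$. Hence $\E\{\exp(-\dist(a_i^*X,\cZ)^2/\kappa^2)\}\le C\kappa^s$, and
\[
\Prob\Big(\sum_{i=1}^n\dist(a_i^*X,\cZ)^2\le9\kappa^2n\Big)\le(Ce^9\kappa^s)^n ,
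\]
with $C$ independent of $\kappa\in(0,1)$.

The set $\{X:X^*X=\Sigma\}$ has a $\kappa$-net in Frobenius norm with at most $(C/\kappa)^{2rd}$ points. If \eqref{eq:sv} holds and the conclusion fails, then the event in the last display occurs at some net point. This has probability at most $(C\kappa^{s-2rd/n})^n$, which tends to zero when $\kappa$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We first attach a cone of large codimension to every family of $K+1$ signals. We then deduce the two claims in turn.

\paragraph*{First step.}
Let $x_1,\dots,x_{K+1}$ be nonzero, with no two proportional. There are two cases.

If the vectors are linearly independent, set $r=K+1$, $s=K$ and $\cZ=\cC_{K+1}$. The cone $\cZ$ has codimension $s$, and $s\delta>2r$ because $\delta>\delta_{K+1}$.

Otherwise, take a minimal dependent subfamily. It has at least three members. After relabeling, $x_1,\dots,x_r$ are independent and $x_{r+1}=\sum_{j\le r}b_jx_j$, where $2\le r\le K$ and all $b_j$ are nonzero. Set $s=r$ and
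\[
\cZ=\Big\{z\in\cC_r:\ \Big|\sum_{j=1}^rb_jz_j\Big|=|z_1|\Big\}.
\]
The trigonometric polynomial $|\sum_jb_je^{\ii\theta_j}|^2-1$ is not identically zero, since the coefficient of $e^{\ii(\theta_1-\theta_2)}$ is $b_1\bar b_2$. Its zero set on the torus thus has dimension at most $r-1$. So $\cZ$ has dimension at most $r$ and codimension at least $s$. Again $s\delta>2r$, this time because $\delta>2$.

In both cases, the subfamily and the cone can be chosen as functions of the Gram matrix of the family. Write $X'=[x_1,\dots,x_r]$. If the $K+1$ signals have equal intensities, then every row of $AX'$ lies in $\cZ$.

\paragraph*{Second step.}
Almost surely $A$ is injective. In that case, $K+1$ signals that have equal intensities and are distinct up to phase are nonzero, and no two of them are proportional. So the first step applies.

For fixed $X'$ and $\cZ$, the matrices $A$ for which all rows of $AX'$ lie in $\cZ$ form a semialgebraic set of codimension at least $sn$. In the independent case, $X'$ has $2(K+1)d$ real parameters. In the dependent case, $(X',b)$ has $2rd+2r$ real parameters. For large $n$, we have $Kn>2(K+1)d$ and $rn>2rd+2r$. The union over all parameters is therefore a semialgebraic set of positive codimension, which has Gaussian measure zero. This proves (1).

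\paragraph*{Third step.}
For $X=[x_1,\dots,x_{K+1}]$, define
\[
e(X)=n^{-1/2}\max_{j,k}\big\||Ax_j|-|Ax_k|\big\|_2 .
\]
We work on the event \eqref{eq:sv}, where $e$ is $4$-Lipschitz in Frobenius norm. Normalize so that $\max_j\norm{x_j}_2=1$. If \eqref{eq:close} holds with $\eta\le1/8$, then \eqref{eq:sv} forces $\norm{x_j}_2\ge1/16$ for all $j$.

Let $\mathcal K$ be the set of Gram matrices of $K+1$ vectors with norms in $[1/16,1]$ and pairwise distances $d_{\rm ph}\ge\epsilon$. This set is compact and does not depend on $d\ge K+1$. It suffices to show that, with high probability, $e(X)$ is bounded below by a positive constant whenever $X^*X\in\mathcal K$.

Fix $\Sigma\in\mathcal K$, and take $r$ and $\cZ$ from the first step. For $z\in\C^r$, let $g(z)=\max_{j,k}\big||z_j|-|z_k|\big|$, where in the dependent case the maximum includes the extra coordinate $z_{r+1}=\sum_jb_jz_j$. The function $g$ is continuous and homogeneous of degree one, and its zero set is $\cZ$. By compactness of the unit sphere, for each $\xi>0$ there is $C_\xi$ such that
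\[
\dist(z,\cZ)\le\xi\norm{z}_2+C_\xi\,g(z)\qquad\text{for all }z\in\C^r .
\]
We apply this to the rows of $AX'$ and use Lemma~\ref{lem:escape}. With high probability, every $X$ with $X^*X=\Sigma$ satisfies
\[
\kappa\le2\xi\sqrt{K+1}+C_\xi(K+1)\,e(X).
\]
Choosing $\xi$ small gives $e(X)\ge\eta_\Sigma$, for a constant $\eta_\Sigma>0$.

Now let $X$ have Gram matrix $\tilde\Sigma$ with $\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|_F<\eta_\Sigma/8$. Write $X=U\tilde\Sigma^{1/2}$ with $U^*U=I_{K+1}$. Comparing $X$ with $U\Sigma^{1/2}$ gives $e(X)\ge\eta_\Sigma/2$. Finitely many of these neighborhoods cover $\mathcal K$, and intersecting the corresponding events proves (2).
\end{proof}

\appendix

\section{Proof of Corollaries \ref{cor:lower} and \ref{cor:upper}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
The case $K=1$ is trivial. For $K\ge2$, take $X$ from Theorem~\ref{th:lower}. Its columns are linearly independent, so $\mult(A)\ge K$. With $w=0$ they all produce the same data, and an estimator returns the same unit vector $\hat x$ on each of them. Then
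\[
\frac1K\sum_{j=1}^K\frac{|\langle\hat x,x_j\rangle|^2}{\norm{x_j}_2^2}\le\frac1K\cdot\frac{\norm{X^*X}_{\rm op}}{\min_j\norm{x_j}_2^2}\le\frac1K\cdot\frac{1+d^{-1/4}}{1-d^{-1/4}} .
\]
The smallest term is at most the average, which bounds $\rho_\sigma(A)$. For a randomized estimator, take expectations first. If $\delta\le2$, then $\delta<\delta_K$ for every $K$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
We use Ball's complex plank theorem \cite{Bal01}. It states that, for unit vectors $v_1,\dots,v_L$ in a complex Hilbert space and numbers $t_j\ge0$ with $\sum_jt_j^2=1$, there is a unit vector $v$ such that $|\langle v,v_j\rangle|\ge t_j$ for all $j$.

We may assume that $\epsilon<1/K$. Let $\eta$ be given by Theorem~\ref{th:upper} for the tolerance $\epsilon/2$, and set $\sigma_0=\eta^2/2$. Given $y$, consider
\[
\mathcal F(y)=\big\{x\ne0:\ \big\||Ax|^2-y\big\|_1\le\sigma_0n\norm{x}_2^2\big\}.
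\]
This set contains the true signal whenever $\sigma\le\sigma_0$. For $x,x'\in\mathcal F(y)$,
\[
\big\||Ax|-|Ax'|\big\|_2^2\le\big\||Ax|^2-|Ax'|^2\big\|_1\le\eta^2n\max\big(\norm{x}_2^2,\norm{x'}_2^2\big).
\]
Hence any $K+1$ members of $\mathcal F(y)$ satisfy \eqref{eq:close}. By Theorem~\ref{th:upper}, a maximal subset of $\mathcal F(y)$ with pairwise distances $d_{\rm ph}\ge\epsilon/2$ has $L\le K$ members.

Normalize these members to unit vectors $v_1,\dots,v_L$, and let $\hat x(y)$ be the vector given by Ball's theorem with $t_j=L^{-1/2}$. By maximality, each $x\in\mathcal F(y)$ has $d_{\rm ph}(x,v_j)<\epsilon/2$ for some $j$. Therefore $|\langle\hat x(y),x\rangle|/\norm{x}_2\ge K^{-1/2}-\epsilon/2$. Squaring gives the claim.
\end{proof}

\section{Proof of Lemma \ref{lem:amp}}\label{app:amp}

Let $\gamma={\sf CN}(0,I_n)$, and let $\mathcal A$ be the event that some $V\in\cS$ is orthogonal to $h_1,\dots,h_M$. Define
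\[
f_t=\Prob(\mathcal A\mid h_1,\dots,h_t),\qquad L_t=\log(1/f_t)\ge0 .
\]
By assumption, $L_0\le C\sqrt n$. If $L_m<\infty$, then some $V\in\cS$ is orthogonal to $h_1,\dots,h_m$. We will show that $L_m\le n^{3/4}$ with high probability. The first two steps control one increment of $L_t$, and the third iterates.

Fix $t<m$ and values of $h_1,\dots,h_t$ for which $L_t\le n^{3/4}$. Let $H=[h_{t+1},\dots,h_M]$, which has $s=M-t\ge\epsilon n$ columns. Let $\mathbb Q$ be the law of $H$ conditioned on $\mathcal A$. Its density with respect to $\gamma^{\otimes s}$ is at most $e^{L_t}$, and its relative entropy equals $L_t$.

The event $\mathcal A$ depends on $H$ only through its range. So $\mathbb Q$ is invariant under right multiplication of $H$ by unitary matrices. Consequently, for every unit vector $v\in\C^s$, the law of $Hv$ under $\mathbb Q$ has the same density $g$ with respect to $\gamma$, and $g(h_{t+1})=f_{t+1}/f_t$. Set
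\[
\mathcal B_t=\{h\in\C^n:\ g(h)<1/8\}.
\]

\paragraph*{First step.}
We claim that, for $n$ larger than a constant depending only on $\epsilon$,
\begin{equation}\label{eq:bad}
\gamma(\mathcal B_t)\le n^{-2}.
\end{equation}
Suppose instead that $q=\gamma(\mathcal B_t)>n^{-2}$. Let $k=\lceil\log^3n\rceil$ and $b=\lfloor s/k\rfloor$. Take $b$ disjoint blocks $H_1,\dots,H_b$ of $k$ columns of $H$, and define
\[
T_l=q^{-1}\,\Prob_v(H_lv\in\mathcal B_t),
\]
where $v$ is uniform on the unit sphere of $\C^k$. Under $\gamma^{\otimes s}$, the $T_l$ are i.i.d.\ and nonnegative, with mean one.

Gaussian hypercontractivity \cite{Nel73} implies that standard Gaussian vectors $h,h'$ with correlation $c\in[0,1]$ satisfy $\Prob(h\in E,\,h'\in E')\le(\gamma(E)\gamma(E'))^{1/(1+c)}$ for all measurable $E,E'$. After multiplying one of them by a phase, $H_lv$ and $H_lv'$ have correlation $c=|\langle v,v'\rangle|$. With $v,v'$ independent and uniform, we obtain
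\[
\E\{T_l^2\}\le\E\{q^{2/(1+c)-2}\}\le\E\{e^{4c\log n}\}\le2 .
\]
The last inequality holds for large $n$, because $\Prob(c>a)\le e^{-(k-1)a^2}$ for $a\ge0$.

From $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we get $\E\{e^{-T_l/4}\}\le e^{-3/16}$. The average $\bar T$ of the $T_l$ is therefore at most $1/2$ with $\gamma^{\otimes s}$-probability at most $e^{-b/16}$. Changing measure,
\[
\mathbb Q(\bar T\le1/2)\le e^{n^{3/4}-b/16}\le1/2,\qquad\text{and so}\qquad\E_{\mathbb Q}\{\bar T\}\ge1/4 .
\]
On the other hand, $\E_{\mathbb Q}\{T_l\}=q^{-1}\int_{\mathcal B_t}g\,\de\gamma\le1/8$ for each $l$. This contradiction proves \eqref{eq:bad}.

\paragraph*{Second step.}
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence $\int g\log g\,\de\gamma\le L_t/s$. For $a\ge1/8$,
\[
-\log a+a-1\le8\,(a\log a-a+1),
\]
since both sides vanish to first order at $a=1$ and their second derivatives are $a^{-2}\le8/a$. The right side is nonnegative for all $a\ge0$. Also $\int_{\mathcal B_t^c}(1-g)\,\de\gamma=-\int_{\mathcal B_t}(1-g)\,\de\gamma\le0$. It follows that $\int_{\mathcal B_t^c}(-\log g)\,\de\gamma\le8L_t/s$. Since $L_{t+1}=L_t-\log g(h_{t+1})$,
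\begin{equation}\label{eq:step}
\E\big\{L_{t+1}\mathbf 1_{\{h_{t+1}\notin\mathcal B_t\}}\,\big|\,h_1,\dots,h_t\big\}\le\Big(1+\frac8{\epsilon n}\Big)L_t .
\end{equation}

\paragraph*{Third step.}
Let $\tilde L_t$ follow $L_t$ until the first time $t\ge1$ at which $h_t\in\mathcal B_{t-1}$ or $L_t>n^{3/4}$. If $h_t\in\mathcal B_{t-1}$, set $\tilde L$ to zero from that time on. Otherwise, freeze it at the value $L_t$. By \eqref{eq:step},
\[
\E\{\tilde L_m\}\le e^{8/\epsilon}L_0\le Ce^{8/\epsilon}\sqrt n .
\]
By Markov's inequality, the process is frozen by time $m$ with probability at most $Ce^{8/\epsilon}n^{-1/4}$. By \eqref{eq:bad}, it is set to zero by time $m$ with probability at most $1/n$. If neither happens, then $L_m\le n^{3/4}$. Thus $p_{\cS}(m)\to1$. \qed

\end{document}
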